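# When Two Populations Learn as One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the perturbed best response dynamics of a bimatrix game reduce to the dynamics of a single population. In a rescaled partnership game, for every admissible perturbation and every noise level, all perturbed equilibria and connecting orbits lie on a globally attracting invariant graph over the states of one population. On it, that population learns as in a one-population game with a convex potential. Conversely, if each player's incentives depend on the other's play, an invariant graph through the perturbed equilibria, with continuously differentiable payoffs, exists for all perturbations only in rescaled partnership games. For these games in general position, we also show that every unperturbed best response path from an interior state is a uniform limit of perturbed paths. Moreover, for small noise, an orbit runs from near any Nash equilibrium to near any other whose support it contains.

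*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Learning, Best Response Dynamics, Potential Games, Invariant Manifolds, Mixed Strategy Equilibria.

## 1 Introduction

Games of common interest have been a favourable case for learning theory since Monderer and Shapley (1996) proved that fictitious play converges in them. Hofbauer and Hopkins (2005) obtained the corresponding result for the perturbed best response dynamics, which describe the expected motion of stochastic fictitious play. In rescaled partnership games, every orbit approaches the set of perturbed equilibria, and isolated interior equilibria are unstable when noise is small. These results say where learning ends. They say little about how the two populations are related on the way, or about where learning can go from an unstable equilibrium.

This paper starts from a detail in the local analysis of Hofbauer and Hopkins. At an isolated interior equilibrium of a partnership game, the eigenvalues are real and come in pairs $-1\pm\lambda$. Half of the directions therefore decay faster than the rest. Once they have decayed, the state of one population determines that of the other. Does the same happen globally? That is, in which asymmetric games can learning by two populations be reduced to learning by one, whatever the perturbation?

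Apart from games in which one player's incentives ignore the other, the answer is exactly the rescaled partnership games. In these games the second population's state $y$ approaches a function $Y(x)$ of the first population's state. The first population then faces payoffs that are the gradient of a convex function of its own state. This requires no genericity and no restriction on the noise level. In payoff space, the distance to the invariant graph decays like $e^{-t}$, with an explicit constant that stays bounded as noise vanishes. In every other game, some perturbation rules out a continuously differentiable reduction.

The inequality behind the reduction also answers a second question. Solutions of the unperturbed best response dynamics can stop at a mixed equilibrium, wait, and leave in several directions. One might expect a perturbation to select among these solutions. In partnership games in general position it does not: each solution from an interior state is approximated, uniformly for all future time, under every perturbation. We also find that a completely mixed equilibrium is joined to every other equilibrium when noise is small.

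Later work on potential games has mainly concerned limit points. Hofbauer and Sandholm (2002) prove convergence of the stochastic process, and Benaïm (2014) treats a wider class of gradient-like dynamics. Swenson, Murray and Kar (2018) show that, in almost every potential game, best response paths from almost every initial state are unique and converge to pure equilibria. Swenson and Poor (2019) obtain convergence to near a pure equilibrium for smooth fictitious play in almost all potential games with two strategies per player. Our results are restricted to two players, but they cover the connecting orbits and branching solutions that such theorems set aside. The method draws on Rockafellar's work on convex Hamiltonian systems, as we explain in Section 6.

## 2 Best Response Dynamics in Two Populations

The two populations have $n$ and $m$ strategies, and payoff matrices $A$ ($n\times m$) and $B$ ($m\times n$). Let $S_n$ be the simplex, $\Sigma_n$ the hyperplane containing it, and $\mathbb R^n_0$ its tangent space. In either dimension, $P$ is the orthogonal projection onto the tangent space. Gradients of functions on $\Sigma_n$ are taken in $\mathbb R^n_0$. We write $z=(x,y)$ and $\Delta=S_n\times S_m$.

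The best response dynamics of Gilboa and Matsui (1991) are
$$\dot x\in BR(y)-x,\qquad \dot y\in BR(x)-y. \tag{1}$$
Solutions are absolutely continuous and satisfy (1) almost everywhere.

A perturbation $v_1:\operatorname{int}S_n\to\mathbb R$ is *admissible* if it is $C^2$, its second derivative is negative definite on $\mathbb R^n_0$, and $|v_1'|\to\infty$ at the boundary. For a noise level $\varepsilon>0$ and a payoff vector $u\in\mathbb R^n$, put
$$G_1(u)=\max_{p\in\operatorname{int}S_n}\big[p\cdot u+\varepsilon v_1(p)\big], \tag{2}$$
and let $C_1(u)$ be the maximiser. Define $G_2$ and $C_2$ in the same way from $v_2$. The perturbed best response dynamics are
$$\dot x=C_1(Ay)-x,\qquad \dot y=C_2(Bx)-y. \tag{3}$$
Their rest points are the *perturbed equilibria*. We use two standard properties.

**(C1)** $C_i$ is the gradient of the convex function $G_i$ and depends on $u$ only through $Pu$. Its derivative is continuous, symmetric, and positive definite on the tangent space (Hofbauer and Hopkins, 2005, Lemma 4.1). Hence on each bounded set there is a $c>0$ with
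$$(C_i(u)-C_i(\tilde u))\cdot(u-\tilde u)\ge c\,|P(u-\tilde u)|^2 .$$

**(C2)** The loss $\max_k u_k-C_i(u)\cdot u$ tends to zero as $\varepsilon\to0$, uniformly on bounded sets. This follows by comparing $C_i(u)$ in (2) with an interior point close to a best reply, since $v_i$ is bounded above. Note that multiplying $u$ by $r$ has the same effect on $C_i$ as dividing $\varepsilon$ by $r$.

We consider (1) and (3) on all of $\Sigma_n\times\Sigma_m$. Call $b=(p,q)=\dot z+z\in\Delta$ the *response* along a solution. Then
$$e^tz(t)=e^sz(s)+\int_s^te^\tau b(\tau)\,d\tau. \tag{4}$$
So solutions of (3) exist for all $t\in\mathbb R$, are $O(e^{-t})$ as $t\to-\infty$, and cannot leave $\Delta$ in forward time.

The game is a *rescaled partnership game* if, for some $c>0$,
$$\eta\cdot B\xi=c\,\xi\cdot A\eta\qquad\text{for all }\xi\in\mathbb R^n_0,\ \eta\in\mathbb R^m_0 .$$
Equivalently, one can achieve $B=A^T$ by adding constants to the columns of $A$ and $B$ and multiplying $B$ by a positive number (Hofbauer and Sigmund, 1998, pp. 128–9). These operations leave (1) and $PA$ unchanged. They also leave (3) unchanged if $v_2$ is multiplied by the same number. In Sections 3 and 5 we therefore take $B=A^T$, and write
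$$\varphi(z)=x\cdot Ay\qquad\text{for }z=(x,y)\in\mathbb R^n\times\mathbb R^m .$$

Finally, a single population playing a game with potential $W$ has the perturbed best response dynamics
$$\dot x=C_1(\nabla W(x))-x. \tag{5}$$
Our aim is to reduce (3) to (5).

## 3 Results on Global Reduction

Throughout this section the game is any partnership game, and $\varepsilon>0$ and the admissible $v_1,v_2$ are arbitrary. The usual convergence proof evaluates the potential along one solution. We evaluate it on the difference of two.

**Lemma 3.1** *Let $z,\tilde z$ be two solutions of (3), or two solutions of (1). Then*
$$\mu(t)=e^{2t}\varphi\big(z(t)-\tilde z(t)\big)$$
*is nondecreasing. In the case of (3), if $\mu$ is constant on an interval, then so is $e^t(z-\tilde z)$.*

Proof: By (4),
$$\dot\mu=e^{2t}\big[(p-\tilde p)\cdot A(y-\tilde y)+(q-\tilde q)\cdot A^T(x-\tilde x)\big]. \tag{6}$$
Both terms are nonnegative, by (C1) or by the definition of a best reply. For (3), they vanish only if $p=\tilde p$ and $q=\tilde q$. Now use (4) again. QED

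**Theorem 3.2** *There are a continuous map $Y:\Sigma_n\to\operatorname{int}S_m$ and a convex $C^2$ function $W:\Sigma_n\to\mathbb R$ with $\nabla W=PAY$, such that the graph $M$ of $Y$ is invariant under (3). The graph contains every solution that is bounded in backward time, and hence all perturbed equilibria and all orbits connecting them. On $M$ the first population follows (5).*

Proof: *Step 1: the graph.* Let $M$ be the set of initial points for which $y(t)$ is bounded on $t\le0$. This set is invariant and contains all backward bounded solutions. By (4), a point belongs to $M$ exactly when
$$y(0)=\int_{-\infty}^0e^s\,C_2(A^Tx(s))\,ds, \tag{7}$$
and then $y(t)\in\operatorname{int}S_m$ for all $t$. The right side of (7) lies in $S_m$ and is continuous in $(x(0),y(0))$, by dominated convergence. Brouwer's theorem therefore gives a solution $y(0)$ for each $x(0)\in\Sigma_n$.

For two solutions in $M$, $y-\tilde y$ is bounded and $x-\tilde x=O(e^{-t})$ as $t\to-\infty$. So $\mu(-\infty)=0$, and Lemma 3.1 gives
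$$(x-\tilde x)\cdot A(y-\tilde y)\ge0\qquad\text{on }M\times M. \tag{8}$$
If $x(0)=\tilde x(0)$, then $\mu$ vanishes on $(-\infty,0]$. Hence $e^t(y-\tilde y)$ is constant there, and the constant is zero. Thus $M$ is the graph of a map $Y$. It is closed by (7), and $S_m$ is compact, so $Y$ is continuous.

*Step 2: the linearised equation.* Fix a solution $(x(t),y(t))$ in $M$. On $\mathbb R^n_0\times\mathbb R^n_0$ consider
$$\dot\xi=K_1(t)\omega,\qquad\dot\omega=K_2(t)\xi, \tag{9}$$
where $K_1=DC_1(Ay(t))$ and $K_2=PA\,DC_2(A^Tx(t))\,A^T$. Both are symmetric and positive semidefinite. Since $y(t)\in S_m$, there is a $c>0$ with $cI\le K_1\le c^{-1}I$ for all $t$. Consequently
$$\tfrac{d}{dt}(\xi\cdot\omega)\ge c|\omega|^2 ,$$
and $\xi\cdot\tilde\omega-\tilde\xi\cdot\omega$ is constant for any two solutions of (9).

Let $\mathcal P$ be the linear space of solutions with $\omega\in L^2(-\infty,0)$. By the last inequality, it contains every solution with $\xi\cdot\omega\ge0$ on $t\le0$. For two members of $\mathcal P$, the Cauchy–Schwarz inequality gives $|\xi|,|\tilde\xi|=O(|t|^{1/2})$. Also, $|t|(|\omega|^2+|\tilde\omega|^2)\to0$ along some sequence $t\to-\infty$. Along that sequence the products $\xi\cdot\omega$, $\xi\cdot\tilde\omega$ and $\tilde\xi\cdot\omega$ all tend to zero. Therefore
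$$\xi(0)\cdot\omega(0)\ge c\int_{-\infty}^0|\omega|^2dt,\qquad\xi(0)\cdot\tilde\omega(0)=\tilde\xi(0)\cdot\omega(0). \tag{10}$$
In particular, a member of $\mathcal P$ with $\xi(0)=0$ is zero.

*Step 3: the potential.* Put $\Phi=PAY$. Let $x^k\ne\tilde x^k$ both tend to $x(0)$, and take the solutions in $M$ that start above these points. Define
$$(\xi_k,\omega_k)(t)=\frac{e^t}{r_k}\Big(x^k(t)-\tilde x^k(t),\ PA\big(y^k(t)-\tilde y^k(t)\big)\Big),$$
where $r_k$ gives the initial value length one. By the mean value theorem, these functions solve linear systems whose coefficients converge to those of (9), uniformly on bounded intervals. They satisfy $\xi_k\cdot\omega_k\ge0$ by (8). So every subsequence has a further subsequence converging to a nonzero member of $\mathcal P$, which must have $\xi(0)\ne0$.

The direction of $x^k-\tilde x^k$ can be prescribed. Hence the initial values of $\mathcal P$ form the graph of a linear map $R$ defined on all of $\mathbb R^n_0$, and
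$$\Phi(x^k)-\Phi(\tilde x^k)=R(x^k-\tilde x^k)+o(|x^k-\tilde x^k|).$$
Thus $\Phi$ is strictly differentiable at every point, and so is $C^1$. By (10), its derivative is symmetric and positive semidefinite. Hence $\Phi=\nabla W$ for a convex $C^2$ function $W$. On $M$ we have $C_1(Ay)=C_1(\nabla W(x))$, which gives (5). QED

The *global attractor* of (3) is the union of the solutions that remain in $\Delta$ for all $t\in\mathbb R$.

**Corollary 3.3** *On the global attractor, the state of either population determines that of the other. The attractor is homeomorphic to a subset of $\mathbb R^r$, where $r=\operatorname{rank}PAP\le\min(n,m)-1$.*

Proof: Suppose two points of the attractor have the same $PA^Tx$, or the same $PAy$. Then $\mu(0)=0=\mu(-\infty)$. By Lemma 3.1, $e^t(z-\tilde z)$ is constant on $t\le0$, and hence zero. So both maps are one-to-one on the attractor, which is compact. Each takes values in an affine space of dimension $r$. QED

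The bound is sharp. For small $\varepsilon$, the perturbed equilibrium near an isolated interior equilibrium has an unstable manifold of dimension $n-1$ (Hofbauer and Hopkins, 2005, proof of Theorem 4.6).

We next show that $M$ attracts. Let $N=\{\xi\in\mathbb R^n_0:PA^T\xi=0\}$ be the set of changes in $x$ that do not affect the second player's incentives.

**Lemma 3.4** *For $y\in\operatorname{int}S_m$, the function $x\mapsto W(x)-x\cdot Ay$ is constant in the directions of $N$, and its sublevel sets are bounded modulo $N$. In particular, it attains its minimum.*

Proof: Its derivative in the direction $\xi$ is $\xi\cdot A(Y(x)-y)$, which is zero for $\xi\in N$. Let $\xi\notin N$. By (4), the solution in $M$ starting above $x+r\xi$ has first component $e^{-s}(r\xi+O(1))$ at times $s\le0$. By (7), (C2) and dominated convergence,
$$\lim_{r\to\infty}\xi\cdot AY(x+r\xi)=\max_j(A^T\xi)_j>\xi\cdot Ay .$$
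So this convex function tends to infinity along every ray whose direction is not in $N$. The claim follows. QED

For interior $(x,y)$ we can now define
$$L(x,y)=\max_{\tilde x\in\Sigma_n}\big[W(x)-W(\tilde x)-(x-\tilde x)\cdot Ay\big].$$
This is nonnegative, and vanishes exactly when $PAy=\nabla W(x)$. We compare it with the sum of the two players' gains from switching to their perturbed best responses,
$$V(x,y)=G_1(Ay)+G_2(A^Tx)-2\,x\cdot Ay-\varepsilon v_1(x)-\varepsilon v_2(y).$$
Hofbauer and Hopkins use the corresponding sum as a Lyapunov function in zero sum games. In partnership games it need not decrease, but it bounds a function that does.

**Theorem 3.5** *On $\operatorname{int}\Delta$ we have $2L\le V$, and $e^{2t}L(z(t))$ is nonincreasing along solutions of (3). If $z(0)\in\operatorname{int}\Delta$, then for all $t\ge0$,*
$$\operatorname{dist}\big((x(t),PAy(t)),\ \operatorname{graph}\nabla W\big)\le e^{-t}\sqrt{V(z(0))}.$$

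Proof: Invariance of $M$ gives
$$W''(x)\big(C_1(\nabla W(x))-x\big)=PA\,C_2(A^Tx)-\nabla W(x).$$
This says that the two sides of
$$2W(x)=x\cdot\nabla W(x)-G_1(\nabla W(x))+G_2(A^Tx) \tag{11}$$
have the same gradient. We choose the additive constant in $W$ so that (11) holds.

Write $u=PAy$, and let $\tilde x$ attain the maximum in $L(x,y)$, so that $\nabla W(\tilde x)=u$. By (11) and (2),
$$2W(x)\le G_2(A^Tx)-\varepsilon v_1(x),\qquad 2W(\tilde x)\ge2\,\tilde x\cdot Ay-G_1(Ay)+\varepsilon v_2(y).$$
These two inequalities give $2L\le V$.

The function $L$ is locally Lipschitz, since it is $W(x)-x\cdot Ay$ plus a finite convex function of $y$. At almost every time we may therefore differentiate it with the maximiser $\tilde x$ held fixed:
$$\dot L=(\nabla W(x)-u)\cdot(C_1(u)-x)-(x-\tilde x)\cdot\big(A\,C_2(A^Tx)-u\big).$$
By the convexity of $G_1$ and $G_2$,
$$\begin{aligned}\dot L\le{}&\big[G_1(\nabla W(x))-G_2(A^Tx)-x\cdot\nabla W(x)\big]\\&-\big[G_1(u)-G_2(A^T\tilde x)-\tilde x\cdot u\big]+2(x-\tilde x)\cdot u .\end{aligned}$$
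By (11), the two brackets equal $-2W(x)$ and $-2W(\tilde x)$. So $\dot L\le-2L$.

The last step is a familiar form of the estimate of Brøndsted and Rockafellar (1965). Let $\bar x$ solve $\bar x+\nabla W(\bar x)=x+u$, which is possible because $W$ is convex. Then
$$L\ge(x-\bar x)\cdot(\nabla W(\bar x)-u)=|x-\bar x|^2 .$$
So the squared distance from $(x,u)$ to $(\bar x,\nabla W(\bar x))$ is at most $2L$. QED

For a fixed interior initial state, $V(z(0))$ stays bounded as $\varepsilon\to0$. The estimate is therefore uniform in small $\varepsilon$, even for orbits that spend a long time near a mixed equilibrium. The next result shows that each orbit also follows one particular orbit of the single population.

**Theorem 3.6** *For every solution of (3) starting in $\Delta$, there are a solution $\tilde x$ of (5) in $\Sigma_n$ and a $\kappa>0$ such that, as $t\to\infty$,*
$$x(t)-\tilde x(t)=O(e^{-(1+\kappa)t}),\qquad y(t)-Y(\tilde x(t))=O(e^{-t}).$$

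Proof: After a shift of time, $y(0)$ is interior. For $T>0$, let $z_T$ be the solution in $M$ with $x_T(T)=x(T)$. For the pair $z,z_T$ we have $\mu(T)=0$, so $\mu\le0$ on $[0,T]$. At time zero this reads
$$(x_T-x)\cdot(\nabla W(x_T)-Ay)\le0 .$$
By convexity, $W(x_T)-x_T\cdot Ay\le W(x)-x\cdot Ay$ at time zero. Lemma 3.4 shows that $x_T(0)$ is bounded modulo $N$.

Adding $e^{-t}\nu$ to $x_T(t)$, with $\nu\in N$, gives another solution in $M$ with the same second component and the same $\mu$. We may therefore let $T\to\infty$ along a subsequence, and obtain a solution $\tilde z$ in $M$ with $\mu\le0$ on $[0,\infty)$.

Put $(\xi,\eta)=e^t(z-\tilde z)$ and $h=|PA\eta|^2+|PA^T\xi|^2$. Both solutions are bounded for $t\ge0$. By (6) and (C1), there are positive constants with
$$\dot\mu\ge c_1h,\qquad h\ge c_2|\mu|,\qquad|\dot\xi|+|\dot\eta|\le c_3\sqrt h .$$
Since $\mu\le0$, it follows that $|\mu(t)|$ and $\int_t^\infty h$ decay exponentially. Hence $(\xi,\eta)$ converges exponentially to a limit at which $h=0$. In particular $\xi(\infty)\in N$. Adding $e^{-t}\xi(\infty)$ to $\tilde x(t)$ completes the proof. QED

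## 4 A Converse Theorem

Can learning in other games be reduced to one population, perhaps without a potential? Call (3) *reducible* if there is a map $Y:S_n\to S_m$, with $PAY$ continuously differentiable, whose graph is forward invariant and contains all perturbed equilibria. The obstruction is that a real matrix need not have a real square root.

**Lemma 4.1** *Let (3) be reducible and let $(\hat x,\hat y)$ be a perturbed equilibrium. Put $Q_1=DC_1(A\hat y)$ and $Q_2=DC_2(B\hat x)$. Then $Q_1AQ_2B$, acting on $\mathbb R^n_0$, has no simple negative eigenvalue.*

Proof: With $\Phi=PAY$, invariance gives
$$D\Phi(x)\big(C_1(\Phi(x))-x\big)=PA\,C_2(Bx)-\Phi(x).$$
On the left, the first factor is continuous, and the second is differentiable and vanishes at $\hat x$. We can therefore differentiate at $\hat x$. With $R=D\Phi(\hat x)$ we obtain $R(Q_1R-I)=PAQ_2B-R$, and hence
$$(Q_1R)^2=Q_1AQ_2B .$$
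The eigenline of a simple real eigenvalue of this square is invariant under $Q_1R$. So that eigenvalue is the square of a real number. QED

If $PAP=0$ or $PBP=0$, one player's response does not depend on the opponent. We exclude only this case.

**Theorem 4.2** *Suppose $PAP\ne0$ and $PBP\ne0$, and fix $\varepsilon>0$. Then (3) is reducible for all admissible $v_1,v_2$ if and only if $(A,B)$ is a rescaled partnership game.*

Proof: Sufficiency follows from Theorem 3.2. For necessity, put $\alpha(\xi,\eta)=\xi\cdot A\eta$ and $\beta(\xi,\eta)=\eta\cdot B\xi$ on $\mathbb R^n_0\times\mathbb R^m_0$.

Suppose that $\alpha\beta<0$ at some $(\xi,\eta)$. Let $Q_1=\xi\xi^T+sP$ and $Q_2=\eta\eta^T+sP$. At $s=0$, the map $Q_1AQ_2B$ has rank one and the simple negative eigenvalue $\alpha\beta$. It still has a simple negative eigenvalue for a small $s>0$, which we fix.

These matrices can be realised at any interior point $(\hat x,\hat y)$. Let $v_0$ be the entropy function and set
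$$\varepsilon v_1(p)=\sigma v_0(p)-\tfrac12(p-\hat x)\cdot\big(Q_1^{-1}+\sigma v_0''(\hat x)\big)(p-\hat x)-a\cdot p,$$
with the inverse taken on $\mathbb R^n_0$. For small $\sigma>0$ this is admissible. Choose the vector $a$ so that $C_1(A\hat y)=\hat x$. Then $DC_1(A\hat y)=Q_1$. Constructing $v_2$ in the same way gives a contradiction to Lemma 4.1.

So $\alpha\beta\ge0$ everywhere. That this forces proportionality is the counterpart of Theorem 11.4.2 in Hofbauer and Sigmund (1998), and the argument is short. If $\alpha(\cdot,\eta)\ne0$, then $\beta(\cdot,\eta)$ vanishes on the hyperplane where $\alpha(\cdot,\eta)$ changes sign. Thus $\beta(\cdot,\eta)=c(\eta)\alpha(\cdot,\eta)$. Likewise $\beta(\xi,\cdot)=c'(\xi)\alpha(\xi,\cdot)$ whenever $\alpha(\xi,\cdot)\ne0$. Given two such vectors $\eta_1,\eta_2$, choose $\xi$ with both $\alpha(\xi,\eta_i)\ne0$. Then $c(\eta_1)=c'(\xi)=c(\eta_2)$. By continuity, $\beta=c\alpha$ everywhere with $c\ge0$. Finally $c>0$, because $\beta\ne0$. QED

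If the game has an interior Nash equilibrium, we can take it as $(\hat x,\hat y)$. It is then a perturbed equilibrium for every $\varepsilon$, and changing $\varepsilon$ only rescales $Q_1$ and $Q_2$. In that case a single pair of perturbations prevents reduction at all noise levels.

## 5 Perturbed versus Unperturbed Paths

We return to partnership games, fix admissible $v_1,v_2$, and let $\varepsilon\to0$. Any locally uniform limit of solutions of (3) solves (1), because the loss in (C2) is affine in the response and so passes to weak limits. We ask which solutions of (1) arise in this way.

Some nondegeneracy is needed. If $A=0$, every response is allowed in (1), while (3) has a single constant response. We say that a game is in *general position* if no mixed strategy with $k$ pure strategies in its support makes the opponent indifferent among $k+1$ pure strategies, whether or not these are best replies. For a partnership game this can fail only if some $(k+1)\times k$ submatrix of $A$ or $A^T$, bordered by a column of ones, is singular. So it holds for almost all $A$.

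For sets $I,J$ of pure strategies, call $(p,q)\in\Delta$ *balanced on $(I,J)$* if $p$ and $q$ are supported in $I$ and $J$, $Aq$ is constant on $I$, and $A^Tp$ is constant on $J$. Let $\mathbb R^I_0$ denote the tangent vectors supported in $I$.

**Lemma 5.1** *In general position, at most one pair is balanced on $(I,J)$. If there is one, its supports are exactly $I$ and $J$, and the form $\xi\cdot A\eta$ is nondegenerate on $\mathbb R^I_0\times\mathbb R^J_0$.*

Proof: General position gives $|I|\le|\operatorname{supp}q|\le|J|\le|\operatorname{supp}p|\le|I|$. Suppose $A\eta$ were constant on $I$ for some nonzero $\eta\in\mathbb R^J_0$. Moving $q$ along $\eta$ would then give a balanced pair with smaller support, which is impossible. The same holds for the other player. Nondegeneracy and uniqueness follow. QED

A Nash equilibrium is balanced on its sets of pure best replies. So there are finitely many equilibria, and the pure best replies to each are exactly its support.

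In this section, orthogonality refers to the symmetric form
$$\langle z,\tilde z\rangle=x\cdot A\tilde y+\tilde x\cdot Ay .$$
Thus $\langle z,z\rangle=2\varphi(z)$, and the best replies to $z$ are the maximisers of $\langle b,z\rangle$ over $b\in\Delta$. Put $Z=\mathbb R^n_0\times\mathbb R^m_0$. For an equilibrium $E$ with supports $(I,J)$, let $\Delta(E)$ be the corresponding face of $\Delta$, and let $F(E)=\mathbb R^I_0\times\mathbb R^J_0$.

The space $F(E)$ is orthogonal to $E$. By Lemma 5.1, $Z$ is the direct sum of $F(E)$ and its orthogonal complement. Since $E$ is in the relative interior of $\Delta(E)$, nondegeneracy also gives a $c>0$ with
$$\max_{b\in\Delta(E)}\langle b-E,f\rangle\ge c|f|\qquad\text{for all }f\in F(E). \tag{12}$$
The gain in (12) is linear in $|f|$, while $\varphi(f)$ is quadratic. We use this contrast as do Swenson, Murray and Kar (2018).

**Lemma 5.2** *Let the partnership game be in general position.*

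*(i) The last assertion of Lemma 3.1 also holds for (1).*

*(ii) Every solution $\gamma$ of (1) in $\Delta$ converges to a Nash equilibrium $E'$. For large $t$, $\gamma(t)-E'$ is orthogonal to $F(E')$ and the response is almost everywhere $E'$.*

Proof: (i) At almost every time, $y(t)$ and $\max_i(Ay(t))_i$ are both differentiable. Then all pure best replies $i$ have the same $(A\dot y)_i$, and hence the same $(Aq)_i$. The same holds for the other player and for the other solution. If also $\dot\mu=0$, then (6) shows that $p$ and $\tilde p$ are best replies to both $y$ and $\tilde y$, and similarly for $q$ and $\tilde q$. So both responses are balanced on the sets of common pure best replies. They are equal by Lemma 5.1, and (4) gives the claim.

(ii) We have $\frac{d}{dt}\varphi(\gamma)=\max_{b\in\Delta}\langle b-\gamma,\gamma\rangle$. This function of time is nonnegative, Lipschitz and integrable, so it tends to zero. Hence $\gamma$ converges to one of the finitely many equilibria, say $E'$, and eventually its response $b$ lies in $\Delta(E')$.

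Let $f$ be the $F(E')$ component of $\gamma-E'$. For large $t$ we have $\dot f=b-E'-f$, and by (12),
$$\tfrac{d}{dt}\varphi(f)\ge c|f|-2\varphi(f)\ge\tfrac c2|f|\ge c'\sqrt{|\varphi(f)|}.$$
Since $\varphi(f)\to0$, it reaches zero in finite time and stays there. From then on $f=0$, and so $b=E'$. QED

The next lemma is a version of this argument that tolerates a small error.

**Lemma 5.3** *Fix $c,K>0$, and let $\delta>0$ be sufficiently small. Let $f$ be an absolutely continuous path in $Z$, on an interval of length at least one, with*
$$|\dot f+f|\le K,\qquad\tfrac{d}{dt}\varphi(f)\ge c|f|-2\varphi(f)-\delta. \tag{13}$$

*(i) If $\varphi(f)\ge-\delta$ at some time, this holds at all later times. If $\varphi(f)\le\delta$ at some time, this holds at all earlier times.*

*(ii) If $|\varphi(f)|\le\delta$ throughout, then $\sup|f|=O(\sqrt\delta)$, independently of the interval.*

Proof: When $\delta\le|\varphi(f)|\le2\delta$, the norm $|f|$ is at least a constant times $\sqrt\delta$. So $\varphi(f)$ is strictly increasing there, which gives (i). For (ii), integrating (13) gives $c\int|f|\le5\delta$ on any interval of length at most one. Within $\sqrt\delta$ of any given time there is therefore a time at which $|f|\le5\sqrt\delta/c$. The first inequality in (13) then gives the bound. QED

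**Theorem 5.4** *Let the partnership game be in general position, and let $v_1,v_2$ be admissible. Let $\gamma$ be a solution of (1) in $\Delta$ on an interval $\mathcal I$. Suppose that either*

*(a) $\mathcal I=[0,\infty)$; or*

*(b) $\mathcal I$ is $\mathbb R$ or $(-\infty,T]$ with $T>0$, $\gamma(t)$ equals a Nash equilibrium $E$ for $t\le0$, and no strategy outside the support of $E$ is ever a best reply along $\gamma$.*

*Then there are solutions $z_\varepsilon$ of (3) such that*
$$\sup_{t\in\mathcal I}|z_\varepsilon(t)-\gamma(t)|\to0\qquad\text{as }\varepsilon\to0 .$$
*For small $\varepsilon$ they lie in $\Delta$ in case (b), and also in case (a) if $\gamma(0)$ is interior.*

Proof: We obtain $z_\varepsilon$ from a boundary value problem, chosen so that $\varphi(z_\varepsilon-\gamma)$ starts almost nonnegative and ends almost nonpositive. Monotonicity then forces it to be almost zero.

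*Step 1: a splitting.* If $\mathcal I$ is unbounded above, let $E'$ be the limit of $\gamma$ and put $F_1=F(E')$. Choose $T>0$ so that Lemma 5.2(ii) applies for $t\ge T$, and so that strategies outside the support of $E'$ are then inferior by a fixed margin. If $\mathcal I=(-\infty,T]$, put $F_1=\{0\}$ and ignore everything below about times after $T$.

In case (b) we have $F_1\subset F(E)$. By compactness, strategies outside the support of $E$ are inferior by a fixed margin along all of $\gamma$. In either case, fix $\rho\in(0,1)$ so that half of each margin remains within distance $\rho$ of $\gamma(t)$.

Write $Z=F_1\oplus F_2\oplus F_3$ orthogonally, where $F_1\oplus F_2$ is $Z$ in case (a) and $F(E)$ in case (b). For $i=1,2$, split $F_i=F_i^+\oplus F_i^-$ orthogonally, with $\varphi$ positive definite on $F_i^+$ and nonpositive on $F_i^-$. We denote the components of $\zeta\in Z$ by $\zeta_i$ and $\zeta_i^\pm$.

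*Step 2: a truncated equation.* Let $b_\varepsilon(z)=(C_1(Ay),C_2(A^Tx))$, and let $b_0(t)$ be the response along $\gamma$. Consider
$$\dot\zeta=d-\zeta,\qquad d=b_\varepsilon(\gamma+\theta\zeta)-b_0,\qquad\theta=\min\{1,\rho/|\zeta|\}. \tag{14}$$
Here $d$ is bounded and is Lipschitz in $\zeta$. As long as $|\zeta|\le\rho$, the path $\gamma+\zeta$ solves (3).

Let $\delta=\delta(\varepsilon)>0$ bound the total loss of $b_\varepsilon$ within distance one of $\Delta$. By (C2) we may take $\delta\to0$. The estimates below are uniform in $\varepsilon$ and in the endpoints $t_0,t_1$ of Step 3.

Since $b_0$ is a best reply to $\gamma$, we have $\langle d,\theta\zeta\rangle\ge-\delta$. Hence
$$\tfrac{d}{dt}\big(e^{2t}\varphi(\zeta)\big)\ge-e^{2t}\delta\,(1+|\zeta|/\rho). \tag{15}$$

For $t\ge T$, the margin implies that $b_\varepsilon(\gamma+\theta\zeta)$ is within $O(\delta)$ of $\Delta(E')$. So $d$ is within $O(\delta)$ of $F_1$. Moreover, for $b\in\Delta(E')$,
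$$\langle b-E',\gamma+\theta\zeta\rangle=\theta\langle b-E',\zeta_1\rangle .$$
The near optimality of $b_\varepsilon$ and (12) give
$$\langle d,\zeta_1\rangle\ge c|\zeta_1|-O(\delta)(1+|\zeta|).$$
Therefore, provided $\zeta-\zeta_1$ is bounded, $\zeta_1$ satisfies (13) on $t\ge T$, with $c/2$ in place of $c$ and an error $O(\delta)$.

In case (b), the same reasoning shows that $d$ is always within $O(\delta)$ of $F(E)$. It also shows that $\zeta_1+\zeta_2$ satisfies (13) on $t\le0$, provided $\zeta_3$ is bounded.

*Step 3: the boundary value problem.* Take $t_1\ge T+1$. Take $t_0=0$ in case (a), and $t_0\le-1$ in case (b). We seek a solution of (14) with
$$\zeta(t_0)\in F_1^+\oplus F_2^+,\qquad\zeta_2^+(T)=0,\qquad\zeta_1^+(t_1)=0 .$$
On $F_1^+\oplus F_2^+$, the map
$$\zeta(t_0)\mapsto e^{t_1-t_0}\zeta_1^+(t_1)+e^{T-t_0}\zeta_2^+(T)$$
is the identity plus a bounded continuous map. By Brouwer's theorem it has a zero, which gives the required solution.

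The components $\zeta_1^-,\zeta_2^-,\zeta_3$ start at zero, so they stay bounded, and in fact $\zeta_3=O(\delta)$. Similarly, $\zeta_2^+$ is bounded for $t\ge T$. Since $\varphi(\zeta_1(t_1))\le0$, Lemma 5.3(i) gives
$$\varphi(\zeta_1)\le O(\delta)\qquad\text{on }[T,t_1]. \tag{16}$$
As $\zeta_1^-$ is bounded, this bounds $\zeta_1^+(T)$, and hence $\zeta(T)$. In case (b), Lemma 5.3(i) also gives
$$\varphi(\zeta_1+\zeta_2)\ge-O(\delta)\qquad\text{on }[t_0,0]. \tag{17}$$
Now let $t_1\to\infty$, and in case (b) let $t_0\to-\infty$, along a sequence on which $\zeta(T)$ converges. We obtain a solution of (14) on $\mathcal I$ with the same estimates and with $\zeta_2^+(T)=0$. In case (a) it has $\zeta(0)\in F_1^+\oplus F_2^+$.

*Step 4: vanishing noise.* By (16) and $\zeta_2^+(T)=0$, we have $\varphi(\zeta(T))\le O(\delta)$. By the initial condition or by (17), we have $\varphi(\zeta(0))\ge-O(\delta)$. Since $\zeta$ is bounded on $[0,T]$, (15) implies
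$$|\varphi(\zeta)|=O(\delta)\qquad\text{on }[0,T].$$
In case (a), positive definiteness gives $\zeta(0)\to0$. In case (b), (17) and both parts of Lemma 5.3 give $\zeta\to0$ uniformly on $(-\infty,0]$.

The paths $\zeta$ are uniformly Lipschitz on $[0,T]$. Any limit $\zeta^*$ has $\zeta^*(0)=0$ and $\varphi(\zeta^*)\equiv0$. While $|\zeta^*|<\rho$, the path $\gamma+\zeta^*$ solves (1), so Lemma 5.2(i) shows that $e^t\zeta^*$ is constant. Hence $\zeta^*\equiv0$, and $\zeta\to0$ uniformly on $[0,T]$.

On $[T,\infty)$, the difference $g=\zeta-\zeta_1$ satisfies $\dot g=-g+O(\delta)$, so it tends to zero uniformly. For $\zeta_1$, enlarge the error in (13) to at least $|\varphi(\zeta_1(T))|$, which still tends to zero. Then (16) and Lemma 5.3 give $\zeta_1\to0$ uniformly.

For small $\varepsilon$ the truncation is thus never used, and $z_\varepsilon=\gamma+\zeta$ solves (3). In case (b) it is bounded in backward time, so it lies in $\Delta$ by (4). In case (a) it starts in $\Delta$ if $\gamma(0)$ is interior. QED

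**Corollary 5.5** *Let the partnership game be in general position, let $v_1,v_2$ be admissible, and let $r>0$. For all sufficiently small $\varepsilon$:*

*(i) If $E\ne E'$ are Nash equilibria and the support of $E$ contains that of $E'$, then (3) has an orbit in $\Delta$ whose $\alpha$- and $\omega$-limit sets consist of perturbed equilibria within distance $r$ of $E$ and $E'$ respectively.*

*(ii) Within distance $r$ of every Nash equilibrium that is not pure, there is a perturbed equilibrium that is not Lyapunov stable.*

Proof: By (4), a backward bounded solution lies in a compact subset of $\operatorname{int}\Delta$. The function $x\cdot Ay+\varepsilon v_1(x)+\varepsilon v_2(y)$ increases strictly except at rest points (Hofbauer and Hopkins, 2005, proof of Theorem 3.3). So both limit sets of such a solution consist of perturbed equilibria.

For (i), let $\gamma(t)=E$ for $t\le0$, and $\gamma(t)=E'+e^{-t}(E-E')$ for $t\ge0$. For $t>0$ the pure best replies are exactly the support of $E'$. So $\gamma$ solves (1), and Theorem 5.4(b) applies.

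For (ii), use the same formula, with $E'$ replaced by a pure profile that maximises $\varphi$ on $\Delta(E)$. For small $T>0$ this path satisfies the hypotheses of Theorem 5.4(b) on $(-\infty,T]$. The resulting orbit has its $\alpha$-limit set close to $E$, but reaches a fixed positive distance from $E$. No point of that limit set can be Lyapunov stable. QED

When perturbed equilibria are isolated, (i) gives heteroclinic orbits in the usual sense. In particular, a completely mixed equilibrium is joined to every other equilibrium, including the unstable ones. Part (ii) covers partially mixed equilibria under all admissible perturbations. Hofbauer and Hopkins treat that case for logit choice, by means of a condition on the linearisation at the boundary. Our statement needs no such condition, but does not exclude further, stable, perturbed equilibria nearby.

General position alone does not give Theorem 5.4. Consider the game
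$$A=\begin{pmatrix}-2&3&-1&2\\0&0&0&0\end{pmatrix},\qquad B^T=\begin{pmatrix}0&3&5&6\\0&-1&-3&-6\end{pmatrix},$$
which is in general position. The second player's best reply moves through strategies $1,2,3,4$ as $x_1$ passes $\frac14,\frac12,\frac34$. In the variables $(x_1,(Ay)_1)$, both (1) and (3) are autonomous planar systems.

A solution of (1) runs along the broken line from $(\frac14,0)$ through $(\frac12,1)$ to $(\frac34,0)$. It can be extended in two ways:

- One extension arrives at $(\frac14,0)$ while heading for $(1,-2)$, and leaves $(\frac34,0)$ heading for $(0,-1)$.
- The other arrives while heading for $(0,3)$, and leaves heading for $(1,2)$.

Their entry and exit points alternate on the boundary of a thin disc around the broken line. Sufficiently close approximations to them must therefore meet near that line. But two orbits of a smooth planar flow that meet cannot separate again. So no perturbation approximates both solutions.

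## 6 Relation to Earlier Work

Hamiltonian descriptions of learning in zero sum and partnership games go back to Hofbauer (1996) for the replicator dynamics. Bailey and Piliouras (2019) extend them to general regularised learning, and study conservation of energy and volume. We use a further feature of the partnership case: the function $G_1(u)-G_2(A^Tx)$ is convex in one variable and concave in the other. Rockafellar (1970) showed that for such Hamiltonians the inner product of the differences between two trajectories is monotone. Lemma 3.1 is the form this takes for best response learning.

Rockafellar (1973, 1976) also related invariant sets of such systems to the gradients of convex value functions. The function $W$ has this interpretation. By (11) and (2), any path with $p=\dot x+x\in\operatorname{int}S_n$ satisfies
$$\tfrac{d}{dt}\big(e^{2t}W(x)\big)\le e^{2t}\big[G_2(A^Tx)-\varepsilon v_1(p)\big],$$
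with equality along (5). Since $\nabla W$ is bounded, the boundary term at $-\infty$ vanishes, and
$$W(x_0)=\min_{x(0)=x_0}\int_{-\infty}^0e^{2t}\big[G_2(A^Tx)-\varepsilon v_1(\dot x+x)\big]\,dt .$$
Read backwards in time, myopic learning on $M$ thus solves a convex discounted planning problem. Steps 2 and 3 of the proof of Theorem 3.2 are close in spirit to the smoothness theorem of Santos (1991) for such problems in discrete time.

The use of an invariant quadratic cone to obtain an attracting graph is standard in the theory of inertial manifolds, for example in Mallet-Paret and Sell (1988). There the cone usually comes from a spectral gap or an averaging estimate. Here it comes from the common payoff, and so is the same for all perturbations and noise levels. Lastly, the branching piecewise linear solutions of (1) that we approximate in Section 5 were studied by Hofbauer (1995).

## 7 Conclusions

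Hofbauer and Hopkins identified the rescaled zero sum games by a property of learning that holds for all perturbations, the stability of an isolated interior equilibrium. We have identified the rescaled partnership games by another. Among games in which both players respond to each other, they are exactly those in which learning is always reducible to one population. The reduced game then has a convex potential, and every orbit tracks one of its orbits.

In partnership games in general position, the choice of perturbation also has no effect on which forward paths from interior states can be approximated, or on the existence of connections between equilibria with nested supports. We have not determined which connections survive when supports are not nested. Our example outside the partnership class relies on an exact coincidence of payoffs, so it also remains open whether every best response path is a limit of perturbed paths in almost every bimatrix game.
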